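# On the Numerical Range of Linear Accretive Operators in $L_p$ and the Step Sizes of a Viscosity-Type Extragradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity-type extragradient method of Ceng and Fong in real $L_p$ spaces, $1<p<\infty$, $p\ne2$, without inverse-strong accretivity and with the identity as its fixed point mapping. Let $p_*$ and $p^*$ be the smaller and the larger of $p$ and $p/(p-1)$. We prove that the numerical range of a linear accretive operator of norm at most one lies in the region $\operatorname{Re}z\ge c_p|\operatorname{Im}z|^{1+p_*}$, and that this exponent is optimal on $\ell_p$ and $L_p(\mathbb R)$. For commuting bounded linear accretive operators on these two spaces, we deduce the exact condition on bounded, nonsummable step sizes $\lambda_n$ under which the method converges without viscosity. For the same operators and nonsummable viscosity weights $\alpha_n=o(\lambda_n)$, the usual condition $\lambda_n^2=o(\alpha_n)$ is weakened to $\lambda_n^{2p^*}=o(\alpha_n)$, and the exponent $2p^*$ is optimal. As an application, $e^{-t(-\Delta)^{s/2}}$ is shown to be contractive on $L_p(\mathbb R^d)$ if and only if $0<s\le1+p_*$.

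## 1. Introduction

Let $E$ be a real smooth Banach space with normalized duality mapping $J$. An operator $A:E\to E$ is accretive if $\langle Ax-Ay,J(x-y)\rangle\ge0$ for all $x,y\in E$. Given also an $m$-accretive operator $B$ with resolvents $J^B_\lambda=(I+\lambda B)^{-1}$, the variational inclusion problem asks for a point of $(A+B)^{-1}0$. When $E$ is a Hilbert space and $B$ is a normal cone, Korpelevich's extragradient method [9] solves it with a constant step size for every monotone Lipschitzian $A$.

In 2021, extending a scheme of Sunthrayuth and Cholamjiak [14], Ceng and Fong [4] considered the iteration

$$
\begin{cases}
y_n=\sigma_nx_n+(1-\sigma_n)J^B_{\lambda_n}(x_n-\lambda_nAx_n),\\
z_n=J^B_{\lambda_n}\big(x_n-\lambda_nAy_n+r_n(y_n-x_n)\big),\\
x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^nz_n,
\end{cases}\tag{1.1}
$$

where $f$ is a contraction and $T$ is asymptotically nonexpansive. They obtained a strong convergence criterion in uniformly convex, $q$-uniformly smooth spaces with a weakly continuous duality mapping, for step sizes bounded away from zero. Unlike Korpelevich, they assumed that $A$ is inverse-strongly accretive, which makes $I-\lambda A$ nonexpansive for small $\lambda$. Without such an assumption, anchored explicit methods are usually run with $\lambda_n^2/\alpha_n\to0$; see Chidume and Zegeye [5].

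In a Hilbert space, rotations explain why forward steps need these restrictions. In real $L_p$ with $p\ne2$, this explanation is not available. Lyubich [12] in finite dimensions, and Glück [8] in general, showed that a bounded linear accretive operator on such a space has no nonzero spectral value on the imaginary axis. Moreover, Davydov et al. [6] proved that for the $\ell_1$ and $\ell_\infty$ norms on $\mathbb R^d$, small constant forward steps work for all Lipschitzian accretive operators.

This suggests the following question. *How close to a rotation can a bounded linear accretive operator on $\ell_p$ be, and which step sizes does this force on (1.1)?*

If $A$ is linear and $I-\lambda A$ is nonexpansive, the numerical range of $A$ lies in a disc, which has contact of order $2$ with the imaginary axis. We show that accretivity alone allows contact of order $1+\min\{p,p/(p-1)\}$, and no more. We then derive sharp step size conditions for (1.1) when $T=I$ and $A,B$ are commuting bounded linear accretive operators. In particular, if $\alpha_n\to0$, no constant step size keeps the iterates bounded for all such pairs on $\ell_p$. Finally, we determine which powers of the Laplacian are $m$-accretive in $L_p(\mathbb R^d)$.

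## 2. Preliminaries

Let $1<p<\infty$, $p\ne2$, and $p'=p/(p-1)$. Put

$$p_*=\min\{p,p'\},\qquad p^*=\max\{p,p'\},\qquad \nu=1+p_*\in(2,3),$$

and let $\varphi(t)=|t|^{p-1}\operatorname{sgn}t$. A bounded linear operator $A$ on real $L_p(\mu)$ is accretive if and only if $\int Ag\,\varphi(g)\,d\mu\ge0$ for all $g$. This is equivalent to $\|e^{-tA}\|\le1$ for all $t\ge0$, so accretivity passes to the adjoint. The extension of $A$ to complex $L_p(\mu)$ has the same norm and is again denoted by $A$. Its numerical range is

$$W(A)=\Big\{\int AF\,|F|^{p-2}\overline F\,d\mu:\ F\in L_p(\mu;\mathbb C),\ \|F\|=1\Big\}.$$

We call $(a,b)\in\mathbb C^2$ a *joint approximate eigenvalue* of $(A,B)$ if there are complex unit vectors $F_j$ with $AF_j-aF_j\to0$ and $BF_j-bF_j\to0$.

**Lemma 2.1.** [1, 2] *If $1<p<2$, then for all real $m,d$,*

$$\big(m^2+(p-1)d^2\big)^{p/2}\le\tfrac12\big(|m+d|^p+|m-d|^p\big).$$

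**Lemma 2.2.** [3] *A bounded operator $R$ on complex $L_p(\mu)$ satisfies $\|e^R\|\le\exp(\sup\operatorname{Re}W(R))$. Its spectrum lies in the closed convex hull of $W(R)$.*

The next statement is the mean ergodic theorem for $e^{-tS}$.

**Lemma 2.3.** *Let $S$ be a bounded linear accretive operator on $E=L_p(\mu)$. Then $E=\ker S\oplus\overline{\operatorname{ran}S}$, and the associated projection $P$ onto $\ker S$ has norm at most one. In particular, $P$ is a sunny nonexpansive retraction.*

Let $\mathcal M_p(\mathbb R^d)$ be the set of continuous Fourier multipliers of norm at most one on $L_p(\mathbb R^d)$. It coincides with $\mathcal M_{p'}(\mathbb R^d)$. It is closed under products, probability mixtures and continuous pointwise limits.

**Lemma 2.4.** [7] *The restriction of an element of $\mathcal M_p(\mathbb R^d)$ to a coordinate axis belongs to $\mathcal M_p(\mathbb R)$.*

The following refinement of Lemma 2.1 is the basis of our examples.

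**Lemma 2.5.** *Let $1<p<2$. There are a symmetric random variable $Y$ with $\mathbb EY^2=1$ and constants $c_1,c_2>0$ such that:*

*(i) for all real $(m,d)\ne(0,0)$, with $R=(m^2+(p-1)d^2)^{1/2}$,*

$$\tfrac12\big(|m+d|^p+|m-d|^p\big)-\mathbb E|m+Yd|^p\ge c_1|d|^3R^{p-3};$$

*(ii) the function $k(\xi)=\mathbb E\big[e^{-iY\xi}(\cos\xi+iY\sin\xi)\big]$ is real and even, and $1-k(\xi)\sim c_2|\xi|^{p+1}$ as $\xi\to0$.*

*Proof.* Let $Z$ have density $c_0(1+z^2)^{-(p+2)/2}$, where $c_0$ is the normalizing constant. The substitution $z=\tan\theta$ gives $\mathbb EZ^2=1/(p-1)$ and

$$\mathbb E|m+Zd|^p=c_0\int_{-\pi/2}^{\pi/2}|m\cos\theta+d\sin\theta|^p\,d\theta=(m^2+d^2)^{p/2}.\tag{2.1}$$

Let $\zeta$ be independent of $Z$, with $\mathbb P(\zeta>t)=(t_0/t)^3$ for $t\ge t_0:=\sqrt{(p-1)/3}$. Then $\mathbb E\zeta^2=p-1$ and $\mathbb E\zeta^{p+1}<\infty$. Put $Y=\zeta Z$, so that $\mathbb EY^2=1$.

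(i) We may assume $d\ne0$. The variable $X=(\zeta^2-(p-1))d^2/R^2$ satisfies $X\ge-1$ and $\mathbb EX=0$. By (2.1),

$$R^p-\mathbb E|m+Yd|^p=R^p\,\mathbb E\big[1+\tfrac p2X-(1+X)^{p/2}\big].$$

The bracket is nonnegative, and it is at least $1+\frac p2-2^{p/2}>0$ when $X\ge1$. The event $X\ge1$ contains the event $\zeta\ge\sqrt2R/|d|$, which has probability $(t_0|d|/(\sqrt2R))^3$. Lemma 2.1 now gives (i).

(ii) By symmetry, $k(\xi)=\cos\xi\,\mathbb E\cos Y\xi+\sin\xi\,\mathbb E(Y\sin Y\xi)$. Put

$$\chi(u)=1+\tfrac12u^2-\cos u-u\sin u=\int_0^uv(1-\cos v)\,dv.$$

Then $0\le\chi(u)\le\min\{u^2,u^4\}$. Since $\mathbb EY^2=1$, we have

$$k(\xi)=\mathbb E(\cos Y\xi+Y\xi\sin Y\xi)-\tfrac12\xi^2+O(\xi^4)=1-\mathbb E\chi(Y\xi)+O(\xi^4).$$

By monotone convergence, as $\xi\to0$,

$$\frac{\mathbb E\chi(Y\xi)}{|\xi|^{p+1}}=c_0\,\mathbb E\int_{\mathbb R}\frac{\zeta^{p+1}\chi(u)\,du}{(\zeta^2\xi^2+u^2)^{(p+2)/2}}\longrightarrow c_0\,\mathbb E\zeta^{p+1}\int_{\mathbb R}\frac{\chi(u)}{|u|^{p+2}}\,du.$$

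The limit is finite and positive. $\square$

## 3. Main results

In this section, $E$ is a real space $L_p(\mu)$ with $1<p<\infty$ and $p\neq2$. We begin with the result on operators.

**Theorem 3.1.** *(a) There are constants $c_p,C_p>0$, depending only on $p$, such that every linear accretive operator $A$ on $E$ with $\|A\|\le1$ satisfies*

$$\operatorname{Re}z\ge c_p|\operatorname{Im}z|^\nu\quad\forall z\in W(A),\tag{3.1}$$

$$\|Ae^{-tA}\|\le C_p\,t^{-1/\nu}\quad\forall t>0.\tag{3.2}$$

*(b) Let $E=\ell_p$ or $E=L_p(\mathbb R)$. There are commuting bounded linear accretive operators $A_+,A_-$ on $E$ and a function*

$$a(\xi)=i\xi+O(|\xi|^\nu)\qquad(\xi\to0)\tag{3.3}$$

*such that $(a(\xi),\overline{a(\xi)})$ is a joint approximate eigenvalue of $(A_+,A_-)$ for every real $\xi$. On these spaces, $\nu$ cannot be replaced by a smaller number in (3.1) or (3.2).*

*Proof.* The proof has four steps.

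**Step 1.** We claim that (3.1) holds. Passing from $F$ to $|F|^{p-2}\overline F$ shows that $W(A)$ is contained in the numerical range of the adjoint on $L_{p'}(\mu)$. So we may assume $p<2$.

Let $z=\varepsilon+i\omega\in W(A)$ correspond to the unit vector $F=|F|e^{i\phi}$. Replacing $F$ by $\overline F$ if necessary, we have $0\le\omega\le1$. For bounded, piecewise continuous, $2\pi$-periodic real functions $u,v$, define

$$\mathfrak a(u,v)=\frac1{2\pi}\int_0^{2\pi}\!\!\int A\big(|F|u(\theta+\phi)\big)\,|F|^{p-1}v(\theta+\phi)\,d\mu\,d\theta .$$

Accretivity, Hölder's inequality and Fubini's theorem give

$$0\le\mathfrak a(u,\varphi(u))\le\frac1{2\pi}\int_0^{2\pi}|u|^p\,dt.\tag{3.4}$$

Since $A$ is real, $A(|F|\sin(\theta+\phi))=\operatorname{Im}(e^{i\theta}AF)$. Substituting $t=\theta+\phi$, we obtain

$$\mathfrak a(\sin,v)=\frac1{2\pi}\int_0^{2\pi}(\varepsilon\sin t+\omega\cos t)v(t)\,dt.\tag{3.5}$$

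In particular, $\varepsilon\ge0$ and $\mathfrak a(\sin,\varphi(\sin))\le\varepsilon$.

Let $0\le\delta\le\pi/2$, and let $h$ equal $\sin$ on $[0,\delta]$ and zero on the rest of the period. Then

$$\varphi(\sin+h)=\varphi(\sin)+(2^{p-1}-1)\varphi(h),\qquad\varphi(\sin-h)=\varphi(\sin)-\varphi(h).$$

Add the left inequalities in (3.4) for $u=\sin\pm h$. The terms $\pm\mathfrak a(h,\varphi(\sin))$ cancel, and (3.4) and (3.5) yield

$$
\begin{aligned}
0&\le2\mathfrak a(\sin,\varphi(\sin))-(2-2^{p-1})\,\mathfrak a(\sin,\varphi(h))+2^{p-1}\mathfrak a(h,\varphi(h))\\
&\le2\varepsilon-\frac{\sin^p\delta}{2\pi}\Big[\frac{(2-2^{p-1})\omega}p-2^{p-1}\delta\Big].
\end{aligned}
$$

For $\delta=(2^{2-p}-1)\omega/(2p)$, the bracket equals $(2-2^{p-1})\omega/(2p)$. Hence $\varepsilon\ge c_p\omega^{p+1}$.

**Step 2.** We claim that (3.2) holds. This is clear for $t\le1$. Let $t>1$, and let $w\in\mathbb C$ satisfy $|w-t|=t^{1/\nu}/2$. Then $\operatorname{Re}w\ge t/2$. By Lemma 2.2 and (3.1),

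$$\log\|e^{-wA}\|\le\tfrac12\sup_{\omega\ge0}\big(t^{1/\nu}\omega-c_pt\omega^\nu\big)=\tfrac12\sup_{u\ge0}(u-c_pu^\nu)<\infty .$$

Cauchy's estimate for the derivative of $w\mapsto e^{-wA}$ at $t$ gives (3.2).

**Step 3.** We claim that the operators in (b) exist on $L_p(\mathbb R)$. First let $p<2$, and take $Y$ and $k$ from Lemma 2.5. For $g\in L_p(\mathbb R)$, put

$$m(y)=\tfrac12\big(g(y+1)+g(y-1)\big),\qquad d(y)=\tfrac12\big(g(y+1)-g(y-1)\big),$$

and define

$$Kg(y)=\mathbb E\big[m(y-Y)+Yd(y-Y)\big],\qquad Dg(y)=\tfrac14\big(g(y+2)-g(y-2)\big).$$

Thus $Kg(y)$ is the expected value at $y$ of a randomly placed secant line of $g$. Both operators are convolutions with finite real measures, and their symbols are $k(\xi)$ and $\frac i2\sin2\xi$.

By Jensen's inequality and translation invariance,

$$\|Kg\|^p\le\int\mathbb E|m+Yd|^p\,dy,\qquad\|g\|^p=\tfrac12\int\big(|m+d|^p+|m-d|^p\big)\,dy.$$

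Write $R=(m^2+(p-1)d^2)^{1/2}$ and $\Delta(g)=\int_{\{R>0\}}|d|^3R^{p-3}\,dy$. The convexity of $|\cdot|^p$ and Lemma 2.5(i) give

$$p\int(g-Kg)\,\varphi(g)\,dy\ge\|g\|^p-\|Kg\|^p\ge c_1\Delta(g).\tag{3.6}$$

Translation invariance also gives $\int Dg\,\varphi(g)\,dy=\frac14\int\psi(m,d)\,dy$, where

$$\psi(m,d)=(m+d)\varphi(m-d)-(m-d)\varphi(m+d)-\frac{2-p}p\big(|m+d|^p-|m-d|^p\big).$$

Indeed, the last term has integral zero. The function $\psi$ is continuous and satisfies $\psi(tm,td)=|t|^p\psi(m,d)$. Near $d=0$, the function $\psi(1,d)$ is smooth and odd, and its derivative at $0$ vanishes. Hence $|\psi(m,d)|\le C|d|^3R^{p-3}$, and so

$$\Big|\int Dg\,\varphi(g)\,dy\Big|\le C\Delta(g).\tag{3.7}$$

By (3.6) and (3.7), the commuting operators

$$A_\pm=\pm D+M(I-K)$$

are accretive when $M$ is large. They are formal adjoints of each other, so they are accretive on $L_{p'}(\mathbb R)$ too. This covers the exponents greater than $2$.

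The symbols of $A_+$ and $A_-$ are $a(\xi)=\frac i2\sin2\xi+M(1-k(\xi))$ and $\overline{a(\xi)}$. Lemma 2.5(ii) gives (3.3). The functions $j^{-1/p}e^{i\xi y}\mathbf 1_{[0,j]}(y)$ are joint approximate eigenvectors as $j\to\infty$.

**Step 4.** We claim that the operators in (b) exist on $\ell_p$, and that $\nu$ is optimal. Let $X_N\cong\ell_p(\mathbb Z)$ consist of the functions in $L_p(\mathbb R)$ that are constant on each interval $[j/N,(j+1)/N)$. Let $\Pi_N$ be the averaging projection onto $X_N$, and put $A_{\pm,N}=\Pi_NA_\pm|_{X_N}$. For $g\in X_N$, the function $\varphi(g)$ is constant on the same intervals. Hence $A_{\pm,N}$ are accretive.

Compression to $X_N$ turns a translation into a convex combination of the two nearest translations by multiples of $1/N$. Therefore $A_{\pm,N}$ are convolutions on $\mathbb Z/N$ with summable kernels. They commute, and their symbols converge to $a(\xi)$ and $\overline{a(\xi)}$ as $N\to\infty$.

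The direct sums $\bigoplus_NA_{\pm,N}$ are bounded, accretive and commuting on the $\ell_p$-sum of the $X_N$, which is isometric to $\ell_p$. Sufficiently long normalized truncations of $(e^{i\xi j/N})_j$, with $N\to\infty$, are the required approximate eigenvectors.

On either space, $a(\xi)\in\overline{W(A_+)}$ and $\|A_+e^{-tA_+}\|\ge|a(\xi)|e^{-t\operatorname{Re}a(\xi)}$. Let $\xi\to0$ in the first relation, and take $\xi=t^{-1/\nu}$ with $t\to\infty$ in the second. After normalizing $A_+$, this proves optimality. $\square$

We now turn to (1.1) with $T=I$. A pair $(A,B)$ is called *admissible* if $A$ and $B$ are commuting bounded linear accretive operators on $E$. For such a pair, $P$ denotes the projection of Lemma 2.3 for $S=A+B$. Let $f:E\to E$ be a $\delta$-contraction, $\delta\in[0,1)$.

**Algorithm 3.1.** Viscosity-type extragradient method for the inclusion problem.

*Initial Step.* Choose $x_0\in E$.

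*Iteration Steps.* Obtain $y_n$ and $z_n$ from the first two lines of (1.1), and put
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nz_n.$$

The choice $\sigma_n=1$ gives a relaxed forward-backward method. For $m<n$, put

$$t_{m,n}=\sum_{k=m}^{n-1}\lambda_k,\qquad v_{m,n}=\sum_{k=m}^{n-1}\lambda_k^2,\qquad\Lambda_{m,n}=t_{m,n}\Big(\frac{v_{m,n}}{t_{m,n}}\Big)^{2p^*-1}.$$

These quantities are zero when $m=n$. The identity $2p^*-1=\nu/(\nu-2)$ and Jensen's inequality give, for $m<n$,

$$v_{m,n}\,t_{m,n}^{-2/\nu}=\Lambda_{m,n}^{1-2/\nu},\qquad\Lambda_{m,n}\le\sum_{k=m}^{n-1}\lambda_k^{2p^*}.\tag{3.8}$$

**Theorem 3.2.** *Assume that the parameters of Algorithm 3.1 satisfy:*

*(C1) $\alpha_n,\beta_n\ge0$, $\gamma_n\ge\gamma>0$ and $\alpha_n+\beta_n+\gamma_n=1$;*

*(C2) $0<r\le r_n\le1$ and $0\le\sigma_n\le1$;*

*(C3) $0<\lambda_n\le\bar\lambda$ and $\sum_n\lambda_n=\infty$.*

*Then the following statements hold.*

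*(i) If $\alpha_n\equiv0$ and $\sup_n\Lambda_{0,n}<\infty$, then $x_n\to Px_0$ for every admissible pair and every $x_0$.*

*(ii) If $\alpha_n>0$, $\sum_n\alpha_n=\infty$, $\alpha_n/\lambda_n\to0$ and $\lambda_n^{2p^*}/\alpha_n\to0$, then $x_n\to x^*$ for every admissible pair and every $x_0$. Here $x^*=Pf(x^*)$ is the solution in $(A+B)^{-1}0$ of*
$$\langle(I-f)x^*,J(x^*-z)\rangle\le0\quad\forall z\in(A+B)^{-1}0.$$

*(iii) Let $E=\ell_p$ or $L_p(\mathbb R)$, and let $f=0$. If*
$$\sup_n\frac{\Lambda_{0,n}}{1+\sum_{k<n}\alpha_k}=\infty,$$
*then $\{x_n\}$ is unbounded for some admissible pair and some $x_0$.*

*Proof.* Let $(A,B)$ be admissible. Put $\tau_n=1-\sigma_n$ and $\gamma_n'=\gamma_n/(1-\alpha_n)\in[\gamma,1]$. Eliminating $y_n$ and $z_n$, we get

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)H_nx_n,\qquad H_n=h_n(\lambda_nA,\lambda_nB),$$

where

$$h_n(a,b)=1-\gamma_n'(a+b)\Big[\frac1{1+b}+\frac{\tau_n(r_n-a)}{(1+b)^2}\Big].$$

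In particular, $H_n$ fixes every point of $\ker S$. With $\rho_n=\gamma_n'(1+\tau_nr_n)\in[\gamma,2]$, we have

$$h_n(a,b)=1-\rho_n(a+b)+\gamma_n'(a+b)\big[\tau_na+(1+2\tau_nr_n)b\big]+O\big((|a|+|b|)^3\big)\tag{3.9}$$

near $(0,0)$, uniformly in $n$. Write $U_{m,n}=H_{n-1}\cdots H_m$, with $U_{n,n}=I$.

**Step 1.** We claim that there is a continuous increasing function $\Psi$ with $\Psi(0)=0$ such that

$$\|U_{m,n}x\|\le\big(1+\Psi(\Lambda_{m,n})\big)\,\|e^{-\gamma t_{m,n}S/2}x\|\quad\forall x\in E,\ m\le n.\tag{3.10}$$

Indeed, $J^B_\lambda=I-\lambda BJ^B_\lambda$ and $\|J^B_\lambda\|\le1$. Together with the exponential series and the bound $\lambda_n\le\bar\lambda$, this gives

$$e^{\rho_n\lambda_nS}H_n=I+\lambda_n^2Q_n,\qquad Q_n=A^2R_{n,1}+ABR_{n,2}+B^2R_{n,3}.$$

Here the $R_{n,i}$ are uniformly bounded and lie in the closed commutative algebra generated by $I$, $A$, $B$ and the resolvents of $B$. For $m<n$, put $u=\sum_{k=m}^{n-1}\rho_k\lambda_k\ge\gamma t_{m,n}$. Then

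$$U_{m,n}=\Big[e^{-uS/2}\prod_{k=m}^{n-1}(I+\lambda_k^2Q_k)\Big]e^{-uS/2}.$$

For $j\ge1$ and $0\le i\le2j$, estimate (3.2), after rescaling $A$, gives

$$\|A^ie^{-uA/2}\|\le\|Ae^{-uA/(4j)}\|^i\le\big(C(j/u)^{1/\nu}\big)^i.$$

The same holds for $B$. Since $e^{-uS/2}=e^{-uA/2}e^{-uB/2}$, it follows, with a larger $C$, that

$$\|Q_{k_1}\cdots Q_{k_j}e^{-uS/2}\|\le C^j(j/u)^{2j/\nu}.$$

Moreover, the sum of $\lambda_{k_1}^2\cdots\lambda_{k_j}^2$ over $m\le k_1<\dots<k_j<n$ is at most $v_{m,n}^j/j!$. Expanding the product and using (3.8), we obtain (3.10) with

$$\Psi(\Lambda)=\sum_{j\ge1}\frac{j^{2j/\nu}}{j!}\big(C'\Lambda^{1-2/\nu}\big)^j.$$

This series converges for all $\Lambda\ge0$ because $\nu>2$.

**Step 2.** We claim that (i) holds. By (3.2) and Lemma 2.3, $e^{-tS}x\to0$ for every $x\in\ker P$. If $\alpha_n\equiv0$, then $x_n-Px_0=U_{0,n}(x_0-Px_0)$, which tends to zero by (3.10).

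**Step 3.** We claim that (ii) holds. Put $e_n=x_n-x^*$, $w=f(x^*)-x^*\in\ker P$ and $\pi_{m,n}=\prod_{k=m}^{n-1}(1-\alpha_k)$. Then

$$e_n=\pi_{m,n}U_{m,n}e_m+\sum_{k=m}^{n-1}\alpha_k\pi_{k+1,n}U_{k+1,n}\big(f(x_k)-f(x^*)+w\big).\tag{3.11}$$

Call $(m,n)$ *short* if $m\le n$ and $\sum_{k=m}^{n-1}\alpha_k\le2$. For a short pair and $m\le k\le n$, (3.8) shows that

$$\Psi(\Lambda_{k,n})\le\epsilon_m:=\Psi\Big(2\sup_{j\ge m}\lambda_j^{2p^*}/\alpha_j\Big),\qquad\epsilon_m\to0.$$

Let $\eta_m$ be the supremum of $\sum_{k=m}^{n-1}\alpha_k\|U_{k+1,n}w\|$ over all $n$ for which $(m,n)$ is short. Given $L>0$, the indices $k$ with $t_{k+1,n}\le L$ have total step size at most $L+\bar\lambda$. Treating these indices separately in (3.10), we get

$$\eta_m\le(1+\epsilon_m)\Big[(L+\bar\lambda)\|w\|\sup_{k\ge m}\frac{\alpha_k}{\lambda_k}+2\|e^{-\gamma LS/2}w\|\Big].$$

Letting $m\to\infty$ and then $L\to\infty$ shows that $\eta_m\to0$.

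Fix $\delta_1\in(\delta,1)$, and take $m$ so large that $(1+\epsilon_m)\delta\le\delta_1$. For short pairs, (3.11) gives $\|e_n\|\le s_n+\eta_m$, where

$$s_n=(1+\epsilon_m)\pi_{m,n}\|e_m\|+\delta_1\sum_{k=m}^{n-1}\alpha_k\pi_{k+1,n}\|e_k\|.$$

Consequently, $s_{n+1}\le(1-(1-\delta_1)\alpha_n)s_n+\delta_1\alpha_n\eta_m$. By induction, every short pair satisfies

$$\|e_n\|\le(1+\epsilon_m)\exp\Big(-(1-\delta_1)\sum_{k=m}^{n-1}\alpha_k\Big)\|e_m\|+\frac{\eta_m}{1-\delta_1}.\tag{3.12}$$

Divide the indices into consecutive blocks on each of which $\sum\alpha_k\in[1,2]$. For all late blocks, the coefficient of $\|e_m\|$ across the whole block is bounded by a fixed number less than one. Hence $e_n\to0$ along the endpoints of the blocks. Applying (3.12) inside the blocks gives $e_n\to0$.

**Step 4.** We claim that (iii) holds. Fix $\kappa\in(1/(1+2r),1)$, and take $A=A_+$ and $B=\kappa A_-$ from Theorem 3.1(b). Put
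$$\hat h_n(\xi)=h_n\big(\lambda_na(\xi),\kappa\lambda_n\overline{a(\xi)}\big).$$
By (3.3) and (3.9), uniformly in $n$,

$$\operatorname{Re}\hat h_n(\xi)=1+\gamma_n'(1-\kappa)\big[(1+2\tau_nr_n)\kappa-\tau_n\big]\lambda_n^2\xi^2+O(\lambda_n|\xi|^\nu).$$

The bracket is affine in $\tau_n\in[0,1]$, so it is at least $\min\{\kappa,(1+2r)\kappa-1\}>0$. Hence there are $c,C,\xi_0>0$ such that

$$\log|\hat h_n(\xi)|\ge c\lambda_n^2\xi^2-C\lambda_n\xi^\nu\qquad\forall n\ge0,\ 0<\xi\le\xi_0.$$

Testing $U_{0,n}$ on the joint approximate eigenvectors, we obtain

$$\log\|U_{0,n}\|\ge cv_{0,n}\xi^2-Ct_{0,n}\xi^\nu.$$

Choose $\xi^{\nu-2}=c_3v_{0,n}/t_{0,n}$, where $c_3=\min\{c/(2C),\xi_0^{\nu-2}/\bar\lambda\}$. Then $\xi\le\xi_0$, and

$$\log\|U_{0,n}\|\ge\tfrac c2v_{0,n}\xi^2=c_4\Lambda_{0,n}$$

with $c_4>0$ independent of $n$.

For $f=0$ we have $x_n=\pi_{0,n}U_{0,n}x_0$. Since $1-\alpha_k\ge\gamma$, we also have $\log\pi_{0,n}\ge-\gamma^{-1}\sum_{k<n}\alpha_k$. The hypothesis of (iii) therefore gives $\sup_n\|\pi_{0,n}U_{0,n}\|=\infty$. The uniform boundedness principle provides the required $x_0$. $\square$

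**Corollary 3.3.** *Let $E=\ell_p$ or $L_p(\mathbb R)$, and assume (C1)–(C3).*

*(a) If $\alpha_n\equiv0$, then Algorithm 3.1 converges for all admissible pairs and all $x_0$ if and only if*
$$\sum_{k<n}\lambda_k^2=O\bigg(\Big(\sum_{k<n}\lambda_k\Big)^{2/(1+p_*)}\bigg).$$

*(b) If $\inf_n\lambda_n>0$ and $\alpha_n\to0$, then the iterates with $f=0$ are unbounded for some admissible pair and some $x_0$.*

*(c) The exponent $2p^*$ in Theorem 3.2(ii) cannot be increased.*

*Proof.* Part (a) follows from (3.8) and Theorem 3.2(i) and (iii). In (b), $\Lambda_{0,n}$ grows linearly while $\sum_{k<n}\alpha_k=o(n)$, so (iii) applies.

For (c), let $e>2p^*$ and choose $a\in(1/e,1/(2p^*))$. Take $\lambda_n=(n+1)^{-a}$, $\alpha_n=1/(n+2)$ and $\beta_n=0$. The hypotheses of (ii) hold with $e$ in place of $2p^*$. However, $\Lambda_{0,n}\asymp n^{1-2p^*a}$, so (iii) applies. $\square$

**Remark 3.4.** These results compare with earlier work as follows.

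By Lemma 2.2, (3.1) also holds on the spectrum. For bounded generators, Theorem 3.1 thus turns the qualitative theorem of Glück [8, Theorem 1.1] into an estimate with the optimal exponent. Step 1 of its proof is in the spirit of Martín, Merí and Popov [13], who showed that real $L_p$ has positive numerical index for $p\ne2$.

Corollary 3.3(b) shows that the inverse-strong accretivity assumed in [4] cannot be replaced by accretivity and Lipschitz continuity without losing boundedness of the iterates, however small the constant step is. Theorem 3.2(ii) weakens the condition $\lambda_n^2/\alpha_n\to0$ used in [5], but only for admissible pairs.

For noncommuting or nonlinear operators we obtain only the necessary conditions that follow from (iii). Korpelevich's own choice $r_n=\sigma_n=0$ is excluded by (C2), as it is in [4].

We next apply the operator $K$ to a family of unbounded operators. Langer and Maz'ya [10] proved that scalar differential operators of order greater than two do not generate contraction semigroups on $L_p$ for $p\ne2$. Li and Sire [11] gave counterexamples for fractional Laplacians of order greater than two in certain ranges of $p$. The following theorem gives the exact range in which $(-\Delta)^{s/2}$ is $m$-accretive in $L_p(\mathbb R^d)$.

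**Theorem 3.5.** *Let $d\ge1$, $s>0$ and $1<p<\infty$, $p\ne2$. The semigroup $e^{-t(-\Delta)^{s/2}}$ is contractive on $L_p(\mathbb R^d)$ if and only if $s\le1+p_*$.*

*Proof.* **Step 1.** We claim that the condition is sufficient. Take $k$ from Lemma 2.5 for the exponent $p_*$. By (3.6) and duality, $k\in\mathcal M_p(\mathbb R)$. Applying a dilate of $K$ along parallel lines shows that $\xi\mapsto k(\epsilon\,\theta\cdot\xi)$ belongs to $\mathcal M_p(\mathbb R^d)$ for each $\epsilon>0$ and each unit vector $\theta$. By Lemma 2.5(ii),

$$k\big((t/(c_2n))^{1/\nu}\,\theta\cdot\xi\big)^n\longrightarrow e^{-t|\theta\cdot\xi|^\nu}\qquad(n\to\infty),$$

so this limit also belongs to $\mathcal M_p(\mathbb R^d)$.

The function $|\xi|^\nu$ is a positive multiple of the spherical average of $|\theta\cdot\xi|^\nu$. Taking products and limits of Riemann sums gives $e^{-t|\xi|^\nu}\in\mathcal M_p(\mathbb R^d)$. For $s<\nu$, Bochner's subordination formula expresses $e^{-t|\xi|^s}$ as a probability mixture of the functions $e^{-u|\xi|^\nu}$, $u>0$.

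**Step 2.** We claim that the condition is necessary. By duality and Lemma 2.4, we may assume $p<2$ and $d=1$. Let $G$ be the multiplier with symbol $|\xi|^s$. If the semigroup is contractive, Hölder's inequality gives $\int(g-e^{-tG}g)\,\varphi(g)\,dy\ge0$. For a real Schwartz function $g$ we have $\varphi(g)\in L_2$, so differentiation in $L_2$ at $t=0$ yields

$$\int Gg\,\varphi(g)\,dy\ge0.\tag{3.13}$$

Let $\mathcal S_0$ be the space of real Schwartz functions whose Fourier transforms have compact support in $\mathbb R\setminus\{0\}$. The operator $G$ maps $\mathcal S_0$ onto itself. Since $\varphi$ is not a polynomial, its Fourier transform is not supported at the origin. Hence some $H\in\mathcal S_0$ satisfies $\int GH(y)\,\varphi(y)\,dy<0$. After replacing $H$ by a small positive multiple, dominated convergence gives

$$\int GH(y)\,\varphi\big(y+H(y)\big)\,dy<0.\tag{3.14}$$

Put $u(y)=ye^{-y^2}$ and $g_\epsilon(y)=u(y)+\epsilon H(y/\epsilon)$. Then

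$$\int Gg_\epsilon\,\varphi(g_\epsilon)\,dy=\int Gu\,\varphi(g_\epsilon)\,dy+\epsilon^{p+1-s}\int GH(y)\,\varphi\big(ye^{-\epsilon^2y^2}+H(y)\big)\,dy.$$

As $\epsilon\to0$, the first term on the right stays bounded, because $Gu\in L_\infty$ and $\varphi(g_\epsilon)$ is bounded in $L_1$. The last integral converges to the negative number in (3.14). If $s>p+1$, this contradicts (3.13). $\square$

We end with an example. Let $E=\ell_3$, so that $p^*=3$ and $\nu=5/2$. Take $\sigma_n=r_n=\beta_n=\frac12$, $\gamma_n=\frac12-\alpha_n$ and $\lambda_n=(n+1)^{-a}$ with $0\le a\le1$.

For $\alpha_n\equiv0$, Algorithm 3.1 converges for all admissible pairs and all starting points exactly when $a\ge1/6$. For $\alpha_n=\frac14(n+1)^{-b}$ with $a<b\le1$, it converges strongly to $x^*$ for all admissible pairs if $b<6a$, and it can be unbounded if $b>6a$. The condition $\lambda_n^2/\alpha_n\to0$ covers only $b<2a$. On $L_3(\mathbb R^d)$, the operator $(-\Delta)^{s/2}$ is $m$-accretive exactly when $0<s\le5/2$.
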